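# A mean–mode inequality for Bayesian estimation with spline and Matérn kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization in a reproducing kernel Hilbert space (RKHS) with a convex loss computes the mode of the posterior of a Gaussian random field. Unless the loss is quadratic, this mode need not be the minimum variance estimate, and in high dimension it can lie far from the bulk of the posterior. We show that this does not happen, at any location, for spline kernels or half-integer Matérn kernels on the line. The posterior mean squared error of the RKHS estimate is at most a constant times the minimum possible. The constant depends only on the order of the kernel. It does not depend on the number of measurements, their locations, their values, the losses or the regularization parameter. For Markov kernels the best constant is 16. In contrast, for every twice continuously differentiable, strictly positive definite isotropic kernel in the plane, support vector regression with $N$ measurements can lose a factor of order $N^2$. No kernel loses a factor of larger order.

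## I. Introduction

Given measurements $y_i$ of a function at locations $x_i\in\mathcal X$, kernel methods estimate the function by

$$
\hat F=\arg\min_{F\in\mathcal H}\Big(\sum_{i=1}^N V_i[y_i-F(x_i)]+\gamma\|F\|_{\mathcal H}^2\Big). \tag{1}
$$

Here $\mathcal H$ is the RKHS of a kernel $K$, the $V_i$ are convex losses, and $\gamma>0$. With quadratic losses, $\hat F$ is the posterior mean of a Gaussian random field [1]. Aravkin, Bell, Burke and Pillonetto [2] proved that, for general losses, $\hat F$ is the maximum a posteriori (MAP) estimate on every finite set that contains the $x_i$. Related MAP interpretations are given in [3], [4].

It is also shown in [2] that $\hat F$ and the posterior mean lie in the same $N$-dimensional space, and that they can differ. Yet in an experiment with a cubic spline kernel, the two had almost the same accuracy [2, Remark 8]. This suggests a question. Can the kernel alone guarantee that $\hat F$ is nearly as accurate as the posterior mean, whatever the losses and the data?

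General results about modes give no such guarantee. A scalar unimodal law has its mean within $\sqrt3$ standard deviations of its mode [5]. In dimension $N$ the constant becomes $\sqrt{N(N+2)}$, by the theory of generalized unimodality [6], [7]. The error bounds for log-concave MAP estimation in [8] also grow with the dimension. Some growth is unavoidable. Zhou, Ray, Pati and Bhattacharya [9] showed that the marginals of a correlated Gaussian vector restricted to an orthant can move their mass away from the joint mode as the dimension increases. The corresponding effect for random interfaces is called entropic repulsion [10]. We are not aware of an earlier bound for spline kernels that is uniform in both $N$ and the losses.

*Our main result is that, for spline kernels and half-integer Matérn kernels on the line, $\hat F(x)$ always lies within a fixed number of posterior standard deviations of the posterior mean.*

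Section II describes the model. Section III states the main result and gives the best constant for Markov kernels. Section IV shows that the result fails for infinitely smooth kernels and in the plane. Section V concludes, and the proofs are collected in Section VI.

## II. Statistical Model

We use the model of [2], with convex losses.

**Assumption 1.** $F$ is a zero-mean Gaussian random field on $\mathcal X$ with covariance $\lambda K$, where $K$ is positive semidefinite and $\lambda>0$. ∎

**Assumption 2.** The losses $V_i:\mathbf R\to[0,\infty)$ are convex and, for some $\sigma>0$,

$$
\mathbf p(y|F)\propto\prod_{i=1}^N\exp\Big(-\frac{V_i[y_i-F(x_i)]}{2\sigma^2}\Big).
$$

The regularization parameter in (1) is $\gamma=\sigma^2/\lambda$. ∎

The losses need not be smooth, symmetric or equal to each other. The absolute value, Huber, Vapnik and quantile losses are all allowed.

Define $M(K)$ as the smallest $M\in[1,\infty]$ such that

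$$
\mathbf E\big([F(x)-\hat F(x)]^2\,\big|\,y\big)\le M\operatorname{var}[F(x)|y] \tag{2}
$$

for all $x\in\mathcal X$ and all choices of $N$, $x_i$, $y_i$, $V_i$, $\lambda$ and $\sigma$. The variance on the right is the smallest posterior mean squared error that any estimate can achieve. An equivalent form of (2) is

$$
\big|\mathbf E[F(x)|y]-\hat F(x)\big|\le\sqrt{(M-1)\operatorname{var}[F(x)|y]}. \tag{3}
$$

Let $m\ge1$ be an integer. The spline kernel of order $m$ on $[0,\infty)$ is [11]

$$
S_m(x,x')=\int_0^{\min(x,x')}\frac{(x-s)^{m-1}(x'-s)^{m-1}}{(m-1)!^2}\,ds .
$$

The experiment in [2] uses a shift of $S_2$. For $\kappa>0$, the Matérn kernel on $\mathbf R$ with smoothness $\nu=m-1/2$ is [12]

$$
K_{m,\kappa}(x,x')=\frac1{2\pi}\int_{\mathbf R}\frac{e^{i\omega(x-x')}}{(\kappa^2+\omega^2)^m}\,d\omega .
$$

## III. MAP and Minimum Variance Estimates

### A. Arbitrary kernels: a bound that grows with $N$

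We first recall what classical theory gives. Suppose a random vector in $\mathbf R^n$ has a density $p$ such that $t^{n-\alpha}p(tz)$ is nonincreasing in $t>0$ for every $z\ne0$. Then it is distributed as $U^{1/\alpha}Y$, where $U$ is uniform on $[0,1]$ and independent of $Y$ [6]. The first two moments of $U^{1/\alpha}$ are $\alpha/(\alpha+1)$ and $\alpha/(\alpha+2)$. By the Cauchy–Schwarz inequality, every square integrable linear function $Z$ of the vector therefore satisfies

$$
\mathbf EZ^2\le(\alpha+1)^2\operatorname{var}Z. \tag{4}
$$

The posterior density of the samples $F(x_i)-\hat F(x_i)$ decreases along rays, so (4) applies with some $\alpha\le N$. Moreover, $F(x)-\hat F(x)$ is a linear function of these samples plus an independent centered Gaussian variable. Hence, for a fixed $N$, inequality (2) holds with $M=(N+1)^2$.

### B. Spline and Matérn kernels: a bound independent of $N$

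**Proposition 3.** For every integer $m\ge1$ there is a finite constant $M_m$ such that

$$
M(S_m)\le M(K_{m,\kappa})=M_m\qquad\text{for all }\kappa>0 .
$$

∎

The proof starts from the following observation. Once the posterior is centered at $\hat F$, moving a path pointwise toward zero cannot increase the data term. The bound (4) uses this by shrinking all $N$ samples together, at a cost of $N$ dimensions. We instead shrink the path near one point, using a cutoff times a polynomial that has the same signs as the path. This costs only $m$ dimensions, however many measurements lie nearby.

**Remark 4.** For these kernels, averaging (2) over $y$ shows that the Bayes risk of $\hat F(x)$ is at most $M_m$ times the optimal risk, for every design and all independent log-concave noises. In addition, (3) and the Cauchy–Schwarz inequality give, for any fixed function $F_0$,

$$
[\hat F(x)-F_0(x)]^2\le M_m\,\mathbf E\big([F(x)-F_0(x)]^2\,\big|\,y\big).
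$$

Thus $\hat F$ inherits every pointwise or integrated mean square rate at which the posterior approaches a true function. Because (2) holds for each $y$, it remains valid when estimates of $\lambda$, $\sigma$ and $\kappa$ are plugged into both sides.

### C. Markov kernels: the best constant

**Proposition 5.** If $K$ is the covariance of a Gaussian Markov process on a subset of $\mathbf R$, then $M(K)\le16$. Moreover, $M(S_1)=M_1=16$. ∎

For Brownian motion and the Ornstein–Uhlenbeck process, the scalar constant $\sqrt3$ of [5] is thus replaced in (3) by exactly $\sqrt{15}$.

## IV. The Role of Smoothness and Dimension

The constant in Proposition 3 has to depend on $m$.

**Proposition 6.** Suppose $K$ is a nonzero stationary kernel on $\mathbf R$ that has a spectral density and is of class $C^{2k}$. Then $M(K)\ge3k+4$. In particular $M_m\ge3m+1$, and $M(K)=\infty$ for the squared exponential kernel. ∎

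In the plane, limited smoothness does not help.

**Proposition 7.** Suppose $K$ is a strictly positive definite $C^2$ kernel on $\mathbf R^d$, $d\ge2$, that depends only on $|x-x'|$. If (2) holds for all problems with $N=2n$ measurements and a common Vapnik loss, then

$$
M\ge1+\frac{(n+2)(n+3)}2>\frac{N^2}8 .
$$

∎

This matches the order of the upper bound $(N+1)^2$ in Section III-A. For example, the Matérn covariance $(1+|x-x'|)e^{-|x-x'|}$ has a bounded constant on the line and the worst possible order of growth in the plane.

## V. Conclusion

For spline and half-integer Matérn kernels on the line, solving the convex problem (1) achieves the minimum posterior mean squared error up to a constant factor. This holds at every location, for every data set and for all convex losses. The guarantee comes from the kernel, since it fails for closely related kernels in the plane.

Some questions remain. For $m\ge2$ our proof uses compactness and gives no numerical upper bound on $M_m$. We have not treated Matérn kernels on the line whose smoothness is not a half-integer, or nondifferentiable fields in higher dimension.

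## VI. Appendix

### A. Lemmas

We call $D$ a *centered loss* if $D(u)=\sum_iD_i[u(x_i)]$, where the sum is finite and each $D_i:\mathbf R\to[0,\infty)$ is convex with $D_i(0)=0$. Let $\Pi$ be the zero-mean Gaussian law with covariance $K$, and let

$$
\mu(du)\propto e^{-D(u)}\,\Pi(du). \tag{5}
$$

**Lemma 8.** $M(K)$ is the smallest $M\ge1$ such that

$$
\mathbf E_\mu u(x)^2\le M\operatorname{var}_\mu u(x) \tag{6}
$$

for all $x$ and all centered losses. Moreover:

(a) Inequality (6), with $M=M(K)$, also holds for $\Pi$ conditioned on finitely many constraints $u(x_i)\in I_i$. Here the $I_i$ are closed intervals containing $0$, and the constraints have positive probability.

(b) If $K_n\to K$ pointwise, then $M(K)\le\liminf M(K_n)$.

(c) Conditioning the Gaussian field to vanish on a countable set does not increase $M(K)$.

*Proof.* Put $r_i=y_i-\hat F(x_i)$. The optimality condition for (1) gives $\hat F=\sum_ic_iK(x_i,\cdot)$ with $2\gamma c_i\in\partial V_i(r_i)$. By the Cameron–Martin formula, the posterior of $u=F-\hat F$ has the form (5), with covariance $\lambda K$ and

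$$
D_i(t)=\frac{V_i(r_i-t)-V_i(r_i)+2\gamma c_it}{2\sigma^2}\ge0 .
$$

Dividing $u$ by $\sqrt\lambda$ removes $\lambda$. Conversely, every centered loss arises from $y=0$ and $V_i(r)=2\sigma^2D_i(-r)$, for which $\hat F=0$.

For (a), take $D_i=n\operatorname{dist}(\cdot,I_i)$ and let $n\to\infty$. For (b), fix $D$ and $x$. Since $e^{-D}$ is positive, bounded and continuous, both sides of (6) are continuous functions of a finite covariance matrix. For (c), the Gaussian law proportional to $e^{-nu(z)^2}\Pi(du)$ has constant at most $M(K)$, because $nu(z)^2$ can be added to $D$. Let $n\to\infty$, treat the points one at a time, and use (b). ∎

The next lemma collects standard facts about log-concave densities. For the first assertion see, e.g., [13].

**Lemma 9.** Let $Z$ have density proportional to $e^{-Q}$ on $\mathbf R^n$, where $Q$ is finite and convex with minimum $0$. Then $\mathbf EQ(Z)\le n$. For every linear function $\ell$ and all $z,z'$,

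$$
|\ell(z)-\ell(z')|\le C_n\,[2+Q(z)+Q(z')]\sqrt{\operatorname{var}\ell(Z)},
$$

where $C_n$ depends only on $n$.

*Proof.* Translate so that $Q(0)=0$. For $0<s\le1$ we have $Q(sz)\le sQ(z)$, so $\int e^{-sQ}\le s^{-n}\int e^{-Q}$. Differentiating at $s=1$ gives the first assertion.

Let $B=\{Q\le1\}$. Since $\{Q\le t\}\subset tB$ for $t\ge1$, we have $\int e^{-Q}\le C_n|B|$. So the density of $Z$ is at least $c_n/|B|$ on $B$. Let $b_+$ and $b_-$ maximize and minimize $\ell$ on $B$, and put $W=\ell(b_+)-\ell(b_-)$.

The two sets $(3b_\pm+B)/4\subset B$ have volume $4^{-n}|B|$, and the values of $\ell$ on them are at least $W/2$ apart. Hence $\operatorname{var}\ell(Z)\ge c_n'W^2$. Finally, $z\in[1+Q(z)]B$ and $0\in B$ give $|\ell(z)|\le[1+Q(z)]W$. ∎

The third lemma supplies the polynomial that has the same signs as a path.

**Lemma 10.** Let $J$ be a compact interval and let $f\in C^k(J)$ satisfy $1\le f^{(k)}/k!\le3$. Then $f=\theta q$ on $J$, where $q$ is a monic polynomial of degree $k$ and $\theta$ takes values in $[1,3]$.

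*Proof.* Extend $f$ to $\mathbf R$ by its Taylor polynomials of degree $k$ at the endpoints. We prove the claim on $\mathbf R$ by induction on $k$. For $k=0$, take $q=1$.

Let $k\ge1$ and suppose $f(z)=0$ for some $z$. Then $f(t)=(t-z)f_1(t)$ with $f_1(t)=\int_0^1f'(z+s(t-z))\,ds$, and

$$
f_1^{(k-1)}(t)=\int_0^1s^{k-1}f^{(k)}(z+s(t-z))\,ds\in[(k-1)!,\,3(k-1)!].
$$

The induction hypothesis applies to $f_1$.

If $f$ has no zero, then $k$ is even and $f$ attains a positive minimum $a$. By the case just treated, $f-a=\theta_1q_1$, and necessarily $q_1\ge0$. Then $q=q_1+a$ satisfies $q\le f\le3q$. ∎

The last lemma is a Liouville theorem. Write $[f]=\sup_{s\ne t}|f(t)-f(s)|/|t-s|^{1/2}$. For $\kappa\ge0$, $\xi\in C_c^\infty(\mathbf R)$ and continuous $w$, define

$$
\langle\xi,w\rangle_\kappa=\int w\,(\kappa^2-\partial^2)^m\xi=\sum_{j=0}^ma_j\int\xi^{(j)}w^{(j)},\qquad a_j=\binom mj\kappa^{2(m-j)} .
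$$

Derivatives of $w$ are taken in the sense of distributions. If $w$ is locally in the Sobolev space $H^m$, the last expression extends to compactly supported $\xi\in H^m$.

For $g\in C^{m-1}(\mathbf R)$, let $\Omega(g)$ be the open set where $g,g',\dots,g^{(m-1)}$ do not all vanish. For $z\in\Omega(g)$, let $g_z(t)=a(t-z)^k$ be the first nonzero Taylor term of $g$ at $z$.

**Lemma 11.** Let $g,w\in C^{m-1}(\mathbf R)$ with $[w^{(m-1)}]<\infty$. Suppose each $z\in\Omega(g)$ lies in an open interval $J$ such that

$$
\langle\varphi g_z,w\rangle_\kappa\le0\qquad\text{for all nonnegative }\varphi\in C_c^\infty(J). \tag{7}
$$

(i) If $\kappa=0$ and $g$ is a nonzero polynomial of degree less than $m$, then $w^{(m-1)}$ is constant.

(ii) If $\kappa=0$ and $g=w$, then $w^{(m-1)}$ is constant.

(iii) If $\kappa>0$, $g=w$, and $w,\dots,w^{(m-1)}$ are bounded, then $w=0$.

*Proof.* Let $\Lambda$ be the distribution $\xi\mapsto\langle\xi,w\rangle_\kappa$.

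*Part (i).* Near $z$, the ratio $g/g_z$ is smooth and positive. By (7) and a partition of unity, $-g\Lambda$ is a nonnegative measure. Take $\xi(t)=g(t)\varphi(t/L)$, where $\varphi\ge0$ is a test function equal to $1$ near $0$. As $L\to\infty$, we have $\xi^{(m+1)}=O(L^{-2})$ and $w^{(m-1)}=O(L^{1/2})$ on the support of $\xi$. Therefore

$$
\langle\xi,w\rangle_0=-\int\xi^{(m+1)}w^{(m-1)}=O(L^{-1/2}),
$$

and $g\Lambda=0$.

It follows that $\Lambda$ is a combination of the functionals $\xi\mapsto\xi^{(i)}(z)$, where $z$ is a real root of $g$ and $i$ is less than its multiplicity. In particular $w^{(m-1)}$ is a polynomial near $+\infty$ and near $-\infty$, and the Hölder bound makes it constant there. So $w^{(m)}$ has compact support, and $\Lambda$ annihilates the polynomials of degree less than $m$. By Hermite interpolation the functionals above are linearly independent on these polynomials, so $\Lambda=0$. Thus $w$ is a polynomial and $w^{(m-1)}$ is constant.

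*Parts (ii) and (iii): regularity.* Fix $z\in\Omega(w)$, with $w_z=a(t-z)^k$. By (7), $(t-z)^k\Lambda$ is a measure on $J$. Let $\psi\in C_c^\infty(J)$ equal $1$ on a smaller interval around $z$, and let $\xi$ be a test function supported in that interval. If $T$ is the Taylor polynomial of $\xi$ at $z$ of degree less than $k$, then

$$
\xi=\psi T+(t-z)^k\,\psi\,\frac{\xi-T}{(t-z)^k}.
$$

Hence $|\Lambda(\xi)|\le C\|\xi\|_{C^k}\le C\|\xi\|_{H^m}$. The terms $j<m$ of $\Lambda$ obey the same bound. So $w^{(2m)}\in H^{-m}$ near $z$, that is, $w\in H^m$ near $z$.

Now mollify $w$ and subtract the Taylor polynomial at $z$, of degree less than $k$, of the mollified function. The resulting functions $w_\epsilon$ converge to $w$ in $H^m$ near $z$. On a fixed neighborhood of $z$, $w_\epsilon^{(k)}$ has the sign of $a$, so $w_\epsilon/w_z$ is smooth and positive there. For a test function $\chi\ge0$ supported in this neighborhood, apply (7) with $\varphi=\chi w_\epsilon/w_z$ and let $\epsilon\to0$. A partition of unity then gives

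$$
\langle\chi w,w\rangle_\kappa\le0\qquad\text{for all nonnegative }\chi\in C_c^\infty(\Omega(w)). \tag{8}
$$

*Parts (ii) and (iii): energy estimate.* Let $I$ be a component of $\Omega(w)$. Choose a cutoff $\psi\in C_c^\infty(I)$, with $0\le\psi\le1$, that passes between $0$ and $1$ on one interval $Z$ at each end of $I$. At a finite end, $Z$ consists of the points of $I$ at distance between $r$ and $2r$ from that end, and we let $r\to0$. At an infinite end, $Z=\pm[r,2r]$, and we let $r\to\infty$.

We can arrange that $|(\psi^{2m})^{(l)}|\le C\psi^mr^{-l}$ on $Z$ for $1\le l\le m$. Take $\chi=\psi^{2m}$ in (8). The Leibniz rule and Young's inequality give

$$
\sum_{j=0}^ma_j\int\psi^{2m}|w^{(j)}|^2\le C\sum_Z\sum_{i<j\le m}a_j\,r^{1-2(j-i)}\sup_Z|w^{(i)}|^2 . \tag{9}
$$

At a finite end, $w,\dots,w^{(m-1)}$ all vanish. The Hölder bound therefore gives

$$
\sup_Z|w^{(i)}|=O(r^{m-1/2-i}),\qquad i<m, \tag{10}
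$$

and the corresponding terms in (9) are $O(r^{2(m-j)})=O(1)$. At an infinite end in case (ii), (10) holds again and only $j=m$ occurs, so the terms are $O(1)$. At an infinite end in case (iii), they are $O(1/r)$.

Hence $w^{(m)}\in L^2(I)$. By the Cauchy–Schwarz inequality, this improves $O$ to $o$ in (10) at both kinds of end. The right side of (9) then tends to zero.

In case (iii) we conclude that $w=0$ on $I$, which is impossible for $I\subset\Omega(w)$. So $\Omega(w)$ is empty and $w=0$. In case (ii), $w$ is a nonzero polynomial of degree less than $m$ on $I$. Such a polynomial cannot have a zero of order $m$, so $I$ has no finite end. Thus $\Omega(w)$ is either empty or $\mathbf R$, and $w^{(m-1)}$ is constant. ∎

### B. Proof of Proposition 3

We prove (6) for $K=K_{m,\kappa}$ and then pass to $S_m$. Constants $C$ depend only on $m$, and $\nu=m-1/2$. Step 3 uses the method of proving an estimate by rescaling and a Liouville theorem, as in [14].

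**Step 1: scaling and fluctuations.** The paths of $\Pi$ are in $C^{m-1}(\mathbf R)$. The change of variables

$$
u(t)\mapsto r^{-\nu}u(x_0+rt) \tag{11}
$$

turns a law (5) with parameter $\kappa$ into a law (5) with parameter $r\kappa$. In particular, $M(K_{m,\kappa})$ does not depend on $\kappa$.

Let $\delta=\mathbf E_\mu u$ and $v=u-\delta$. For $j<m$ and $L>0$,

$$
\mathbf E_\mu v^{(j)}(0)^2\le C\kappa^{2(j-\nu)},\qquad
\mathbf E_\mu\sup_{|t|\le L}|v^{(m-1)}(t)-v^{(m-1)}(0)|\le C\sqrt L. \tag{12}
$$

To see this, first let $D=0$. The first bound follows from the spectral density. Since $\omega^{2m-2}(\kappa^2+\omega^2)^{-m}\le\omega^{-2}$, the increments of $u^{(m-1)}$ have no larger variance than those of Brownian motion. The second bound then follows from the Sudakov–Fernique comparison.

For general $D$ we use Hargé's theorem [15]. It states that if $\mu$ has a log-concave density with respect to a centered finite-dimensional Gaussian law $\Pi$, then $\mathbf E_\mu\Psi(u-\mathbf E_\mu u)\le\mathbf E_\Pi\Psi(u)$ for every convex $\Psi$. Applying it to maxima over finite sets and passing to the limit proves (12).

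**Step 2: conditioning on all but $m$ coordinates.** For a nonzero test function $\varphi\ge0$, let

$$
E_\varphi=\{\varphi q:\ q\text{ is a polynomial of degree less than }m\}.
$$

Let $e_1,\dots,e_m$ be a basis of $E_\varphi$ that is orthonormal for $\langle\cdot,\cdot\rangle_\kappa$. Under $\Pi$, the covariance of $\langle\xi,u\rangle_\kappa$ and $u(t)$ is $\xi(t)$. So the variables $z_i=\langle e_i,u\rangle_\kappa$ are independent standard normal, and they are independent of $u^\perp=u-\sum_iz_ie_i$.

Under $\mu$, the conditional density of $z$ given $u^\perp$ is therefore proportional to $e^{-H}$, where

$$
H(z)=\tfrac12|z|^2+D\Big(u^\perp+\sum_iz_ie_i\Big).
$$

Put $Q_\varphi(u)=H(z)-\min H$. By Lemma 9,

$$
\mathbf E_\mu Q_\varphi\le m. \tag{13}
$$

Suppose $\xi\in E_\varphi$ and $\xi(t)$ lies between $0$ and $u(t)$ for every $t$. Then $D(u-\xi)\le D(u)$, and $u-\xi$ has the same component $u^\perp$ as $u$. Hence

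$$
0\le Q_\varphi(u-\xi)\le Q_\varphi(u)-\langle\xi,u\rangle_\kappa+\tfrac12\langle\xi,\xi\rangle_\kappa . \tag{14}
$$

**Step 3: the mean is as regular as the prior.** The function $\delta$ is a finite combination of kernel sections [2, Proposition 7], so it belongs to $H^m(\mathbf R)$. Thus

$$
A=\max\Big\{[\delta^{(m-1)}],\ \max_{j<m}\kappa^{\nu-j}\|\delta^{(j)}\|_\infty\Big\}
$$

is finite. It is also invariant under (11). We claim that

$$
A\le C. \tag{15}
$$

Suppose instead that $A_n\to\infty$ for a sequence of laws $\mu_n$ with parameters $\kappa_n$. Using (11), we may assume that one of the following holds for each $n$:

- (N1) $\kappa_n=1$ and $|\delta_n^{(j)}(0)|\ge A_n/2$ for some $j<m$;
- (N2) $|\delta_n^{(m-1)}(1)-\delta_n^{(m-1)}(0)|\ge A_n/2$.

Under (N2) we have $A_n/2\le2A_n\kappa_n^{-1/2}$. So $\kappa_n\le16$ in both cases, and we may assume $\kappa_n\to\kappa\ge0$.

*Choice of paths.* Fix a countable family $\varphi_1,\varphi_2,\dots$ of nonzero nonnegative test functions. We require that, for each open interval with rational endpoints, it contain a $C^{2m}$-dense subset of the nonnegative test functions on that interval. By (12) and (13), the random variable

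$$
\sum_{i\ge1}2^{-i}\Big(Q_{\varphi_i}(u)+\sup_{|t|\le i}|v^{(m-1)}(t)-v^{(m-1)}(0)|\Big)+\sum_{j<m}\kappa_n^{\nu-j}|v^{(j)}(0)|
$$

has $\mu_n$-expectation at most $C$. Choose one path $u_n=\delta_n+v_n$ on which it is at most $C$.

*Passage to the limit.* Write $u_n/A_n=P_n+R_n$, where $P_n$ is the Taylor polynomial at $0$ of degree less than $m$. Then $|P_n^{(j)}(0)|\le C\kappa_n^{j-\nu}$. The contribution of $v_n$ to $R_n$ tends to zero in $C^{m-1}_{\rm loc}$. By the Arzelà–Ascoli theorem, a subsequence satisfies $R_n\to R$ in $C^{m-1}_{\rm loc}$, with $[R^{(m-1)}]\le1$. After passing to a further subsequence, one of three cases occurs.

1. $\kappa>0$. Then $v_n/A_n\to0$ in $C^{m-1}_{\rm loc}$, and $u_n/A_n$ and $\delta_n/A_n$ have a common limit $w$. The functions $w,\dots,w^{(m-1)}$ are bounded, and $w\ne0$ by (N1) or (N2). Put $g=w$ and $B_n=A_n$.

2. $\kappa=0$ and $P_n$ converges. Put $g=w=\lim u_n/A_n$ and $B_n=A_n$.

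3. $\kappa=0$ and $\|P_n\|\to\infty$, for a fixed norm on polynomials. Put $w=R$, $g=\lim P_n/\|P_n\|$ and $B_n=A_n\|P_n\|$.

In cases 2 and 3, (N2) holds for large $n$, so $w^{(m-1)}$ is not constant. In all cases $B_n\ge A_n$ for large $n$, and $g_n=u_n/B_n$ tends to $g$ in $C^{m-1}_{\rm loc}$. Moreover,

$$
\langle\xi_n,u_n\rangle_{\kappa_n}/A_n\to\langle\xi,w\rangle_\kappa\qquad\text{whenever }\xi_n\to\xi\text{ in some }E_\varphi. \tag{16}
$$

This is immediate in cases 1 and 2. In case 3 we have $P_n^{(j)}=O(\kappa_n^{j-\nu})$ on compact sets, so (16) follows from

$$
\langle\xi_n,P_n\rangle_{\kappa_n}=\sum_{j<m}O\big(\kappa_n^{2(m-j)+j-\nu}\big)\to0 .
$$

*The limit satisfies (7).* Let $z\in\Omega(g)$ and $g_z=a(t-z)^k$. Choose an open interval $J\ni z$ with rational endpoints, so small that $2g_n^{(k)}/(ak!)\in[1,3]$ on its closure for large $n$. Lemma 10 gives $2g_n/a=\theta_nq_n$ on $J$.

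The monic polynomials $q_n$ are bounded on $J$. Every limit point $q$ satisfies $|q|\le2|g/a|=O(|t-z|^k)$ near $z$, so $q=(t-z)^k$. Hence $aq_n\to g_z$.

Let $\varphi_i$ be supported in $J$, and let $0<\tau\le1/(2\max\varphi_i)$. The function

$$
\xi=\tau A_n\varphi_i\,aq_n=\frac{2\tau\varphi_iA_n}{\theta_nB_n}\,u_n
$$

belongs to $E_{\varphi_i}$ and lies between $0$ and $u_n$. Dividing (14) by $A_n^2$ gives

$$
\tau\,\frac{\langle\varphi_iaq_n,u_n\rangle_{\kappa_n}}{A_n}-\frac{\tau^2}2\langle\varphi_iaq_n,\varphi_iaq_n\rangle_{\kappa_n}\le\frac{2^iC}{A_n^2}.
$$

Let $n\to\infty$ using (16), divide by $\tau$, and let $\tau\to0$. We obtain $\langle\varphi_ig_z,w\rangle_\kappa\le0$, and (7) follows by density.

Parts (iii), (ii) and (i) of Lemma 11 now contradict cases 1, 2 and 3, respectively. This proves (15).

**Step 4: a lower bound for the variance.** Translate so that $x=0$. For $j<m$, put $s_j=(\mathbf E_\mu u^{(j)}(0)^2)^{1/2}>0$. The scaling (11) multiplies $s_j$ by $r^{j-\nu}$ and preserves the ratio of the two sides of (6). We may therefore assume that $\max_js_j=s_k=1$ for some $k<m$.

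By (12) and (15), $1=s_k\le C\kappa^{k-\nu}$, so $\kappa\le C$. The same two estimates give, for $0<\rho\le1$ and $j=m-1$,

$$
\mathbf E_\mu\sup_{|t|\le\rho}|u^{(j)}(t)-u^{(j)}(0)|\le C\sqrt\rho . \tag{17}
$$

Since all $s_j\le1$, repeated integration extends (17) to every $j<m$.

Put $\epsilon=1/200$. Each $Y=u^{(j)}(0)/s_j$ has a log-concave density, and such a density is bounded by $(\operatorname{var}Y)^{-1/2}$ [16, Lemma 5.5]. If $\operatorname{var}Y\ge1/100$, this gives $\mu(|Y|<\epsilon)\le1/10$. Otherwise $|\mathbf EY|>0.99$, and Chebyshev's inequality gives the same bound.

Choose a small $\rho$, depending only on $m$. Fix a test function $\varphi$ supported in $[-\rho,\rho]$, with $0\le\varphi\le1$ and $\varphi(0)=1$. By the preceding paragraph, (13), (17) and Markov's inequality, each of the following five conditions fails with probability at most $1/10$:

$$
|u(0)|\ge\epsilon s_0,\qquad|u^{(k)}(0)|\ge\epsilon,\qquad\sup_{|t|\le\rho}|u^{(k)}(t)-u^{(k)}(0)|\le\epsilon/2,
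$$

$$
\sup_{|t|\le\rho}|u(t)|\le C,\qquad Q_\varphi(u)\le10m .
$$

So all five hold with probability at least $1/2$.

Take a path on which they hold, and put $a=u^{(k)}(0)/k!$. Lemma 10 applies to $2u/a$ on $[-\rho,\rho]$ and gives $2u/a=\theta q$. The function

$$
\xi=\varphi aq/2=\varphi u/\theta
$$

belongs to $E_\varphi$, lies between $0$ and $u$, and satisfies $|\xi(0)|\ge\epsilon s_0/3$.

We have $\|\xi\|_\infty\le C$, and $E_\varphi$ is a fixed finite-dimensional space, so $\|\xi\|_{C^{2m}}\le C$. Together with $\kappa\le C$ and the bound on $u$, this bounds both inner products in (14). Hence $Q_\varphi(u-\xi)\le C$. Now apply Lemma 9 conditionally on $u^\perp$, to the points $u$ and $u-\xi$, with $\ell$ given by evaluation at $0$. It yields

$$
(\epsilon s_0/3)^2\le C\operatorname{var}_\mu[u(0)\,|\,u^\perp].
$$

This inequality holds with probability at least $1/2$, so

$$
\operatorname{var}_\mu u(0)\ge\mathbf E_\mu\operatorname{var}_\mu[u(0)\,|\,u^\perp]\ge s_0^2/C .
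$$

This is (6). Thus $M_m=M(K_{m,\kappa})$ is finite.

**Step 5: spline kernels.** The Matérn process can be written as

$$
u(t)=\int_{-\infty}^th_\kappa(t-s)\,dW(s),\qquad h_\kappa(t)=\frac{t^{m-1}e^{-\kappa t}}{(m-1)!},
$$

where $W$ is Brownian motion. Since $(\partial+\kappa)^mu=W'$, the values of $u$ at the nonpositive rationals generate the same $\sigma$-field as the increments of $W$ on $(-\infty,0]$. Conditioning these values to vanish leaves the covariance

$$
\int_0^{\min(x,x')}h_\kappa(x-s)\,h_\kappa(x'-s)\,ds,\qquad x,x'\ge0 .
$$

This tends to $S_m(x,x')$ as $\kappa\to0$. Parts (c) and (b) of Lemma 8 give $M(S_m)\le M_m$. ∎

### C. Proof of Proposition 5

Let $\mathcal G$ be the class of bounded functions $g\ge0$ on $\mathbf R$ such that $g(t)/|t|$ is nonincreasing in $|t|$ on each open half-line. It contains the nonnegative constants. It is preserved by multiplication by $e^{-D_i}$, and by the substitution $t\mapsto at$ for any real $a$.

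It is also preserved by convolution with a centered Gaussian density $p$. Indeed, for $t>0$,

$$
(g*p)(t)=\int_0^\infty g(s)[p(t-s)-p(t+s)]\,ds+\int_0^\infty[g(s)+g(-s)]\,p(t+s)\,ds .
$$

The second term is nonnegative and nonincreasing. The first term, divided by $t$, is the value at radius $t$ of the convolution in $\mathbf R^3$ of $g(|z|)/|z|$ with $p(z_1)p(z_2)p(z_3)$. Both functions are radial and nonincreasing, so their convolution is too. The case $t<0$ is symmetric.

We may assume $K(x,x)>0$. By the Markov property, the density of $u(x)$ under $\mu$ is proportional to $g_0g_-g_+$. Here $g_0$ is the prior density times the factors $e^{-D_i}$ with $x_i=x$, and

$$
g_\pm(t)=\mathbf E_\Pi\Big[\prod_{i:\ \pm(x_i-x)>0}e^{-D_i[u(x_i)]}\ \Big|\ u(x)=t\Big].
$$

In either direction of time, each sample is a multiple of the preceding one plus independent centered Gaussian noise. So $g_\pm$ are obtained from the constant $1$ by the three operations above, and they belong to $\mathcal G$. The density of $u(x)$, divided by $t^2$, is therefore nonincreasing in $|t|$ on each half-line. Inequality (4) with $\alpha=3$ gives $M(K)\le16$.

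For sharpness, condition Brownian motion on $u(2)\le b$ and on $u\ge0$ at a finite grid in $[1,3]$. Lemma 8(a) applies, and (6) persists as the grid becomes dense. By the reflection principle, the limiting density of $u(2)$ on $[0,b]$ is proportional to

$$
\int_0^\infty p(s)[p(t-s)-p(t+s)]\,ds\ \cdot\int_{-t}^tp(s)\,ds,
$$

where $p$ is the standard normal density. Each factor is asymptotic to a positive multiple of $t$ as $t\to0$.

As $b\to0$, the density of $u(2)/b$ thus tends to $3t^2$ on $[0,1]$. This law has second moment $3/5$ and variance $3/80$. Hence $16\le M(S_1)\le M(K_{1,\kappa})\le16$, where the last step uses that $K_{1,\kappa}$ is Markov. ∎

### D. Proof of Proposition 6

Let $\Delta$ be the forward difference with step $\eta\le1$. Define

$$
Y_j=\frac{\Delta^ju(0)}{\eta^j},\qquad W_j=(-1)^{k-j}\binom{k+1}j\frac{u(j\eta)}{\eta^k}\quad(0\le j\le k),\qquad R=\frac{\Delta^{k+1}u(0)}{\eta^k}.
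$$

Then $u((k+1)\eta)/\eta^k=\sum_jW_j+R$. As $\eta\to0$, we have $R\to0$ and $Y\to(u(0),\dots,u^{(k)}(0))$ in $L^2(\Pi)$. The limit of $Y$ has nonsingular covariance, because $K$ has a spectral density.

Condition on $W\in[0,b]^{k+1}$, as Lemma 8(a) allows. The vector $Y$ is an invertible linear function of $W$, and it is $O(b)$ on this cube, uniformly in $\eta$. Gaussian regression of $R$ on $Y$ shows that the conditioned second moment of $R$ tends to zero as $\eta\to0$.

If we then let $b\to0$, the density of $Y$ becomes constant on the cube. So $W/b$ becomes uniform on $[0,1]^{k+1}$. A sum of $k+1$ independent uniform variables has mean $(k+1)/2$ and variance $(k+1)/12$. Inequality (6) at $x=(k+1)\eta$ therefore gives $M(K)\ge1+3(k+1)$.

Finally, $K_{m,\kappa}$ is of class $C^{2m-2}$, and the squared exponential kernel is of class $C^\infty$. ∎

### E. Proof of Proposition 7

Take $\lambda=1$, orthonormal vectors $e_1,e_2\in\mathbf R^d$, and positive numbers $\eta,h,b,L$. Use the locations, data and loss

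$$
x_j^\pm=jhe_1\pm\eta e_2,\qquad y_j^\pm=\pm b\eta/2\quad(1\le j\le n),\qquad V(r)=\max(|r|-b\eta/2,\,0).
$$

The zero function has zero loss, so $\hat F=0$. We test (2) at $x=he_1+L\eta e_2$. Limits are taken in the order $\sigma\to0$, $\eta\to0$, $h\to0$, $b\to0$, $L\to\infty$.

Write $F(x_j^\pm)=Y_j\pm\eta G_j$ and $a_j=Y_j/\eta$. As $\sigma\to0$, the posterior tends to the prior conditioned on $0\le\pm F(x_j^\pm)\le b\eta$, and its moments converge. These constraints read

$$
|a_j|\le\min(G_j,\,b-G_j),\qquad1\le j\le n. \tag{18}
$$

The field is continuously differentiable in mean square. Hence

$$
F(x)/\eta=a_1+LG_1+R, \tag{19}
$$

where $R\to0$ in prior mean square as $\eta\to0$. In the same limit, $Y_j\to F(jhe_1)$ and $G_j\to G_j^0=\partial_2F(jhe_1)$. The limit of $Y$ has nonsingular covariance. It is independent of $G^0$, because the prior is invariant under the reflection that reverses $e_2$.

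It follows that, uniformly for $a\in[-b,b]^n$, the density of $Y$ at $\eta a$ tends to a positive constant. Likewise, the conditional mean and covariance of $(G,R)$ given $Y=\eta a$ tend to those of $(G^0,0)$. We now integrate $a$ over the set (18). Under the conditioning, $R$ still tends to zero in mean square, and the law of $G$ tends to the law of $G^0$ reweighted by

$$
\prod_{j=1}^n\max\{\min(G_j^0,\,b-G_j^0),\,0\}.
$$

This requires the weight to have positive expectation, which holds for small $h$ by the next limit.

As $h\to0$, every $G_j^0$ tends to $\partial_2F(0)$. This centered Gaussian variable has positive variance, since otherwise isotropy would make $K$ constant. The limiting density of $G_1$ is thus a Gaussian density times $\min(t,b-t)^n$ on $[0,b]$.

As $b\to0$, the density of $G_1/b$ becomes proportional to $\min(t,1-t)^n$ on $[0,1]$. This law has mean $1/2$ and variance $1/[2(n+2)(n+3)]$. Finally, divide (19) by $Lb$ and let $L\to\infty$. The first term disappears because $|a_1|\le b$. Inequality (2) then gives

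$$
M\ge1+\frac{(n+2)(n+3)}2 .
$$

∎
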